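\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathcal{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\ito}{\to_{\mathsf{i}}}
\newcommand{\pito}{\rightrightarrows}
\newcommand{\tup}[1]{#1^{\sharp}}
\newcommand{\sym}[1]{\mathsf{#1}}
\newcommand{\Com}{\sym{Com}}
\newcommand{\Fsize}{\sym{size}}
\newcommand{\Fplus}{\sym{plus}}
\newcommand{\FZero}{\sym{Zero}}
\newcommand{\FNil}{\sym{Nil}}
\newcommand{\FTree}{\sym{Tree}}
\newcommand{\FS}{\sym{S}}
\newcommand{\Cplx}{\mathit{Cplx}}
\newcommand{\PDT}{\mathit{PDT}}
\newcommand{\MSDC}{\mathit{MSDC}}
\DeclareMathOperator{\Dh}{dh}

\title{Bounding Parallel Complexity of Term Rewriting One Step at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Baudon, Fuhs and Gonnord showed that, for a term whose arguments are normal
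forms, the sizes of chain trees built from Parallel Dependency Tuples bound the
parallel-innermost derivation height, and that the bound is exact if
parallel-innermost rewriting is confluent. We give a short, self-contained proof
of this theorem. We extend the chain tree measure to a potential on all terms
and examine a single rewrite step. One calculation yields both the bound and its
exactness, with no distinction between terminating and non-terminating terms.
\end{abstract}

\section{Introduction}

Parallel-innermost term rewriting models call-by-value evaluation on unboundedly
many processors: each step contracts all innermost redexes. After a step with
the rule
\[
\Fsize(\FTree(v,l,r)) \to \FS(\Fplus(\Fsize(l),\Fsize(r))),
\]
the two recursive calls run side by side, and $\Fplus$ starts when the slower one
has returned. So the running time is spent along one path of nested calls in the
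right-hand side.

Baudon, Fuhs and Gonnord \cite{BFG22,BFG24} turned this observation into an
automatic complexity analysis. They create one \emph{Parallel Dependency Tuple}
for each maximal path of nested calls, and pass these tuples to the framework of
Noschinski, Emmes and Giesl \cite{NEG13}, which bounds the size of \emph{chain
trees}. Their main theorem \cite[Theorem~4]{BFG22} justifies the method. For a
term with normal arguments, the supremum of the sizes of its chain trees is at
least its parallel derivation height, and the two agree if parallel-innermost
rewriting is confluent.

The proof in \cite{BFG22} takes whole derivations apart. It selects worst-case
normal forms for arguments, bounds the derivation height of a terminating term
through those of its nested calls, and treats non-terminating terms by a second
construction. We prove the same theorem without these three ingredients. Chain
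trees define a potential $\Phi$ on all terms, and a structural induction gives
\[
\sup\{\,1+\Phi(s') \mid s \text{ rewrites to } s'
       \text{ in one parallel-innermost step}\,\} \;\le\; \Phi(s),
\]
with equality in the confluent case. The theorem follows by counting steps.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:potential}
introduces the potential and states the results, and Section~\ref{sec:confluence}
examines the confluence hypothesis. Section~\ref{sec:related} compares our
argument with earlier ones. The proofs are in Appendix~\ref{app:proofs} and rely
on no external results; the main theorem needs only
Sections~\ref{app:step} and~\ref{app:main}.

\section{Term Rewriting and Parallel Dependency Tuples}
\label{sec:prelim}

Our terminology follows \cite{BN98,BFG22}. Throughout, $\RR$ is a term rewrite
system (TRS) over a signature $\Sigma$ and variables $\VV$. In each rule
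$\ell \to r$, the term $\ell$ is not a variable and contains all variables of
$r$. The root symbols of left-hand sides are \emph{defined}, and the other
symbols of $\Sigma$ are \emph{constructors}. A position of a term is
\emph{defined} if it carries a defined symbol.

A \emph{redex} is an instance $\ell\sigma$ of a left-hand side. A term is
\emph{reducible} if it contains a redex, and \emph{normal} otherwise. It is
\emph{argument normal} if all its proper subterms are normal. An
\emph{innermost step} $s \ito t$ replaces one argument normal redex $\ell\sigma$
in $s$ by $r\sigma$, where $\ell \to r \in \RR$. A relation is \emph{confluent}
if any two terms reachable from a common term can reach a common term.

\begin{definition}[Parallel-Innermost Rewriting \cite{FGR05,BFG22}]
\label{def:pito}
The relation $\pito$ is generated by two clauses.
\begin{itemize}
\item[(a)] If $\ell \to r \in \RR$ and $\ell\sigma$ is argument normal, then
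$\ell\sigma \pito r\sigma$.
\item[(b)] Let at least one of $s_1,\dots,s_n$ be reducible. If $s_i \pito s_i'$
for each reducible $s_i$, and $s_i' = s_i$ for each normal $s_i$, then
$f(s_1,\dots,s_n) \pito f(s_1',\dots,s_n')$.\footnote{The wording in
\cite{BFG22} differs slightly. Taken literally, it also admits certain idle
steps. Section~\ref{app:idle} shows that the main theorem holds under that
reading too.}
\end{itemize}
\end{definition}

By induction on terms, ${\pito} \subseteq {\ito^+}$, and a term has a
$\pito$-successor iff it is reducible. The \emph{derivation height} of $s$ is
\[
\Dh(s,\pito) = \sup\{\, e \in \nat \mid s \pito^e s' \text{ for some } s' \,\}.
\]
All our quantities lie in $\nat \cup \{\omega\}$, where $\omega$ exceeds every
natural number, a sum with a summand $\omega$ is $\omega$, and
$\sup\emptyset = \max\emptyset = 0$. Suprema commute with finite sums and finite
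maxima whose operands range independently over non-empty sets.

Each defined symbol $f$ has a fresh copy $\tup{f}$. We obtain $\tup{t}$ from $t$
by replacing its root symbol by this copy if the symbol is defined; otherwise
$\tup{t} = t$. The symbols $\Com_k$, of arity $k$, are fresh as well. In
particular, no rule of $\RR$ applies at the root of a term
$\tup{f}(t_1,\dots,t_n)$.

\begin{definition}[Parallel Dependency Tuples \cite{BFG22}]
A \emph{structural dependency chain} of a term $r$, or \emph{chain} for short,
is a set of defined positions of $r$ that is totally ordered by the prefix
order. We list it as $\langle \pi_1,\dots,\pi_k \rangle$, deepest position first.
$\MSDC(r)$ is the set of chains that are maximal under inclusion. (It consists of
the empty chain if $r$ has no defined position.) The set $\PDT(\RR)$ consists of
the tuples
\[
\tup{\ell} \to \Com_k\bigl(\tup{(r|_{\pi_1})},\dots,\tup{(r|_{\pi_k})}\bigr)
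\]
with $\ell \to r \in \RR$ and $\langle \pi_1,\dots,\pi_k \rangle \in \MSDC(r)$.
\end{definition}

\begin{definition}[Chain Tree, $\Cplx$ \cite{NEG13}]
A \emph{chain tree} is a finite or infinite rooted tree whose nodes are labelled
with a tuple from $\PDT(\RR)$ and a substitution. A node labelled
$(\tup{u} \to \Com_k(\tup{v}_1,\dots,\tup{v}_k) \mid \mu)$ has the \emph{call}
$\tup{u}\mu$. Every such node must satisfy two conditions:
\begin{itemize}
\item its call is normal;
\item its children can be given pairwise distinct indices in $\{1,\dots,k\}$ so
that $\tup{v}_i\mu \ito^* q$ whenever the child with index $i$ has the call $q$.
\end{itemize}
The tree is a chain tree \emph{for} the call of its root. We write $\Cplx(q)$ for
the supremum of the numbers of nodes of the chain trees for $q$, which is $0$ if
there are none.
\end{definition}

In \cite{BFG22} this function is written
$\Cplx_{\langle \PDT(\RR),\PDT(\RR),\RR \rangle}$.

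\begin{example}[$\Fsize$, from \cite{BFG22}]
\label{ex:size}
Let $\RR$ have the rules
\[
\begin{array}{rcl@{\qquad}rcl}
\Fplus(\FZero,y) &\to& y & \Fsize(\FNil) &\to& \FZero\\
\Fplus(\FS(x),y) &\to& \FS(\Fplus(x,y)) &
\Fsize(\FTree(v,l,r)) &\to& \FS(\Fplus(\Fsize(l),\Fsize(r))).
\end{array}
\]
The last rule has two maximal chains, and hence the two tuples
\[
\begin{array}{rcl}
\tup{\Fsize}(\FTree(v,l,r)) &\to&
  \Com_2(\tup{\Fsize}(l),\tup{\Fplus}(\Fsize(l),\Fsize(r))),\\
\tup{\Fsize}(\FTree(v,l,r)) &\to&
  \Com_2(\tup{\Fsize}(r),\tup{\Fplus}(\Fsize(l),\Fsize(r))).
\end{array}
\]
Let $t = \Fsize(\FTree(\FZero,\FNil,\FNil))$. A largest chain tree for $\tup{t}$
has a root and two leaves, whose calls are $\tup{\Fsize}(\FNil)$ and
$\tup{\Fplus}(\FZero,\FZero)$. So $\Cplx(\tup{t}) = 3$, which matches the length
of
\[
t \pito \FS(\Fplus(\Fsize(\FNil),\Fsize(\FNil)))
  \pito \FS(\Fplus(\FZero,\FZero)) \pito \FS(\FZero).
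\]
\end{example}

\section{Bounding Parallel Complexity by a Potential}
\label{sec:potential}

We would like to follow the value of $\Cplx$ along a derivation. However, only
normal calls have chain trees, so $\Cplx$ says nothing about an intermediate term
such as $\FS(\Fplus(\Fsize(\FNil),\Fsize(\FNil)))$. We therefore extend it. The
\emph{weight} of a term accounts for the call at its root, whatever its arguments
evaluate to. The \emph{potential} adds the time spent waiting for the arguments.

\begin{definition}[Weight $w$, Potential $\Phi$]
\label{def:potential}
For terms over $\Sigma$ and $\VV$, let
\[
w(s) = \sup\{\, \Cplx(q) \mid \tup{s} \ito^* q \,\}.
\]
Let $\Phi(x) = 0$ for $x \in \VV$, and for $s = f(s_1,\dots,s_n)$ let
\[
\Phi(s) = w(s) + \max_{1 \le i \le n} \Phi(s_i).
\]
\end{definition}

The recursion is on the structure of $s$, so it presupposes no termination.

\begin{example}[Example~\ref{ex:size} continued]
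Both $\Fsize(\FNil)$ and $\Fplus(\Fsize(\FNil),\Fsize(\FNil))$ have weight $1$,
and terms with root $\FS$ have weight $0$. Thus
\[
\Phi\bigl(\FS(\Fplus(\Fsize(\FNil),\Fsize(\FNil)))\bigr) = 0 + 1 + \max(1,1) = 2.
\]
The four terms of the derivation have the potentials $3, 2, 1, 0$.
\end{example}

In general, a step at the root uses up the root node of a chain tree. A step below
the root advances all reducible arguments at once, and it cannot raise the
weight, since it can only narrow the choice of their results. Under confluence
there is no choice to narrow. This is the idea behind the following statement.

\begin{theorem}[Potential of a Single Step]
\label{thm:step}
For every TRS $\RR$ and every term $s$,
\[
\sup\{\, 1 + \Phi(s') \mid s \pito s' \,\} \le \Phi(s).
\]
Equality holds if $\pito$ is confluent.
\end{theorem}

Counting steps now gives the main theorem. Part~(b) is Theorem~4 of \cite{BFG22}.

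\begin{theorem}[Chain Trees and Parallel Derivation Height]
\label{thm:main}
Let $\RR$ be a TRS.
\begin{itemize}
\item[(a)] Every term $s$ satisfies $\Dh(s,\pito) \le \Phi(s)$.
\item[(b)] Every term $t = f(t_1,\dots,t_n)$ with normal $t_1,\dots,t_n$
satisfies $\Dh(t,\pito) \le \Cplx(\tup{t})$.
\end{itemize}
If $\pito$ is confluent, both inequalities are equalities.
\end{theorem}

A term is \emph{basic} if its root is its only defined position. The runtime
complexity functions $\mathrm{pirc}_{\RR}(n)$ and
$\mathrm{irc}_{\langle \PDT(\RR),\PDT(\RR),\RR \rangle}(n)$ are the suprema of
$\Dh(t,\pito)$ and of $\Cplx(\tup{t})$, respectively, over the basic terms $t$ of
size at most $n$. As basic terms are argument normal, taking suprema in
part~(b) yields Theorem~5 of \cite{BFG22}.

\begin{corollary}[Parallel Runtime Complexity]
For every TRS $\RR$ and all $n \in \nat$,
$\mathrm{pirc}_{\RR}(n) \le
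 \mathrm{irc}_{\langle \PDT(\RR),\PDT(\RR),\RR \rangle}(n)$,
with equality if $\pito$ is confluent.
\end{corollary}

\section{From Confluence to Unique Normal Forms}
\label{sec:confluence}

The potential also shows why exactness needs a hypothesis. It adds the worst
waiting time for an argument to the cost of the worst result of that argument,
and these may come from different evaluations.

\begin{example}[A Strict Inequality]
Take the rules
\[
\sym{g} \to \sym{f}(\sym{a}), \quad
\sym{a} \to \sym{0}, \quad
\sym{a} \to \sym{b}, \quad
\sym{b} \to \sym{1}, \quad
\sym{f}(\sym{0}) \to \sym{b}.
\]
We have $\Phi(\sym{a}) = 2$ because of the slow result $\sym{1}$, and
$w(\sym{f}(\sym{a})) = 2$ because of the fast result $\sym{0}$. Hence
$\Phi(\sym{f}(\sym{a})) = 4$ and $\Cplx(\tup{\sym{g}}) = 5$. The longest
derivation from $\sym{g}$ is
$\sym{g} \pito \sym{f}(\sym{a}) \pito \sym{f}(\sym{0}) \pito \sym{b} \pito \sym{1}$,
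of length $4$.
\end{example}

A footnote to Theorem~4 of \cite{BFG22} points out that confluence serves to
make normal forms unique. Our proof also works under this weaker hypothesis,
which holds, for instance, whenever $\ito$ is confluent.

\begin{theorem}[Exactness under Unique Normal Forms]
\label{thm:un}
If every term reaches at most one normal form by $\pito^*$, then both
inequalities in Theorem~\ref{thm:main} are equalities.
\end{theorem}

\section{Related Work and Conclusion}
\label{sec:related}

\emph{Related work.}
Parallel Dependency Tuples and Theorem~\ref{thm:main}(b) are due to Baudon, Fuhs
and Gonnord \cite{BFG22}, who also published an extended journal version
\cite{BFG24}. Our comparison is with the proof in the appendix of \cite{BFG22},
which adapts the sequential proof of \cite{NEG13}. We know of no earlier proof of
the parallel theorem by a different method.

That proof first introduces \emph{maximal parallel argument normal forms}, that
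is, results of evaluating the arguments of a term that maximise the remaining
derivation height. With them it bounds the derivation height of a terminating
term by sums along chains. It then builds chain trees by induction if the
derivation height is finite, and from a sequence of minimal non-terminating
subterms if it is infinite.

Our recursion for $\Phi$ has the same shape as the inequality behind their lemma
on nested subterms. There it is a property of derivation heights, proved for
terminating terms. Here it is a definition that applies to all terms. As a
result, we choose no maximising normal forms and construct no infinite tree, and
the upper bound needs no decomposition of derivations. Exactness comes from
checking that two inequalities in one calculation are tight. Only for this do we
split a derivation, in Lemma~\ref{lem:nf}. That lemma makes explicit the passage
from $\ito$, which chain trees use, to $\pito$, which is assumed confluent. We
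regard it as folklore; compare the big-step presentation of innermost rewriting
in \cite{HM14}.

The other ingredients have precedents too. Closest in method is the soundness
proof of Avanzini and Moser \cite[Theorem~24]{AM13} for \emph{sequential}
dependency tuples. It simulates a derivation step by step, while maintaining a
term that collects sharp copies of the pending calls. Our potential can be read
as a numerical counterpart of that term in which only the heaviest path counts.
Charging each call separately from the evaluation of its arguments, and summing
over subterms, is familiar from cost--size interpretations \cite{BDKV24}. Taking
a maximum over parallel subcomputations is the usual rule for depth \cite{BG95}.
What we add is the choice of chain tree sizes as weights in this rule, and the
resulting one-step proof of both halves of the theorem.

\medskip\noindent
\emph{Conclusion.}
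Chain trees of Parallel Dependency Tuples define a potential that pays for each
parallel-innermost step. If $\pito$ has unique normal forms, this potential is
the derivation height of every term, whether or not the term terminates.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:step}}
\label{app:step}

Write $N(s) = \sup\{\,1+\Phi(s') \mid s \pito s'\,\}$. The first lemma unfolds
the definitions. The second is needed only for the equality.

\begin{lemma}[Steps at the Root]
\label{lem:root}
Normal terms have potential $0$. If $t$ is argument normal, then
$\Phi(t) = \Cplx(\tup{t}) = N(t)$.
\end{lemma}

\begin{proof}
A term without a defined root has weight $0$, since its reducts contain no sharp
symbol. If $t$ is argument normal with a defined root, then $\tup{t}$ is normal.
So $w(t) = \Cplx(\tup{t})$ for every argument normal $t$. A chain tree for
$\tup{t}$ can exist only if $t$ is a redex. Hence all subterms of a normal term
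have weight $0$, and its potential is $0$. For argument normal $t$ we get
$\Phi(t) = w(t) = \Cplx(\tup{t})$.

The root of a chain tree for $\tup{t}$ is given by any rule $\ell \to r$ and
substitution $\sigma$ with $t = \ell\sigma$, together with any $C \in \MSDC(r)$.
Below it we attach, independently for each $\pi \in C$, either nothing or a chain
tree for some $q$ with $\tup{(r|_\pi\sigma)} \ito^* q$. For a fixed rule and
substitution, the supremum of the sizes of these trees is therefore
\begin{equation}
\label{eq:root}
1 + \max_{C \in \MSDC(r)} \sum_{\pi \in C} w(r|_\pi\sigma).
\end{equation}

Now unfold $\Phi(r\sigma)$ along $r$. Constructors contribute $0$. So do the
variables of $r$, as $\sigma$ maps them to proper subterms of $t$, which are
normal. Thus $\Phi(r\sigma)$ is the largest sum of the weights $w(r|_\pi\sigma)$
over the defined positions $\pi$ on one root-to-leaf path of $r$. Those positions
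are contained in a maximal chain, every maximal chain lies on such a path, and
weights are non-negative. So \eqref{eq:root} equals $1 + \Phi(r\sigma)$. The
terms $r\sigma$ that arise are exactly the $\pito$-successors of $t$, whence
$\Cplx(\tup{t}) = N(t)$.
\qed
\end{proof}

\begin{lemma}[Reaching Normal Forms in Parallel]
\label{lem:nf}
If $s \ito^* v$ and $v$ is normal, then $s \pito^* v$.
\end{lemma}

\begin{proof}
We use induction on the length of the derivation and, for equal lengths, on the
size of $s$. The claim is trivial for variables, so let $s = f(s_1,\dots,s_n)$.
Cut the derivation just before its first root step, or at its end if there is no
root step. The term at the cut is $u = f(v_1,\dots,v_n)$, where each $v_i$ is
normal and $s_i \ito^* v_i$ in at most as many steps. By induction,
$s_i \pito^* v_i$. Run these derivations side by side, each waiting at its normal
form until all have finished. By clause~(b) of Definition~\ref{def:pito}, this
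gives $s \pito^* u$. If there is no root step, then $u = v$. Otherwise the root
step is a step $u \pito u'$ by clause~(a), and $u' \pito^* v$ by induction.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:step}]
We use induction on $s$. Lemma~\ref{lem:root} covers argument normal terms. So
let $s = f(s_1,\dots,s_n)$, where the set $I$ of indices of reducible arguments
is non-empty. The successors of $s$ are the terms $s' = f(s_1',\dots,s_n')$ in
which a successor $s_i'$ of $s_i$ is chosen independently for each $i \in I$, and
$s_i' = s_i$ for $i \notin I$. Each of them satisfies
\begin{equation}
\label{eq:weight}
w(s') \le w(s), \quad \text{with equality if $\pito$ is confluent.}
\end{equation}
Indeed, both weights are $0$ if $f$ is a constructor. If $f$ is defined, the
inequality follows from $\tup{s} \ito^* \tup{(s')}$. For the equality, let
$\tup{s} \ito^* q$, where $q$ has a chain tree. Then $q$ is normal, so
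$q = \tup{f}(v_1,\dots,v_n)$ with $v_i$ normal and $s_i \ito^* v_i$.
Lemma~\ref{lem:nf} gives $s_i \pito^* v_i$. As also $s_i \pito^* s_i'$,
confluence gives $s_i' \pito^* v_i$. Hence $\tup{(s')} \ito^* q$, which proves
$w(s) \le w(s')$.

The arguments outside $I$ have potential $0$, and $I \neq \emptyset$. Therefore
\begin{align*}
N(s)
&= \sup_{s \pito s'} \Bigl( w(s') + \max_{i \in I}\,(1 + \Phi(s_i')) \Bigr)\\
&\le \sup_{s \pito s'} \Bigl( w(s) + \max_{i \in I}\,(1 + \Phi(s_i')) \Bigr)
  && \text{by \eqref{eq:weight}}\\
&= w(s) + \max_{i \in I} N(s_i)
  && \text{by independence of the $s_i'$}\\
&\le w(s) + \max_{i \in I} \Phi(s_i) \;=\; \Phi(s)
  && \text{by induction.}
\end{align*}
If $\pito$ is confluent, both inequalities are equalities, again by
\eqref{eq:weight} and by induction.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We show by induction on $e \in \nat$ that, for all $s$, $\Dh(s,\pito) \ge e$
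implies $\Phi(s) \ge e$, and conversely if $\pito$ is confluent. The case $e = 0$
is trivial. By the induction hypothesis and Theorem~\ref{thm:step},
\begin{align*}
\Dh(s,\pito) \ge e+1
&\iff \Dh(s',\pito) \ge e \text{ for some $s'$ with } s \pito s'\\
&\implies \Phi(s') \ge e \text{ for some $s'$ with } s \pito s'\\
&\iff N(s) \ge e+1\\
&\implies \Phi(s) \ge e+1,
\end{align*}
and both implications are equivalences under confluence. An element of
$\nat \cup \{\omega\}$ is the supremum of the natural numbers not exceeding it,
so part~(a) and its equality follow. Part~(b) and its equality follow since
$\Phi(t) = \Cplx(\tup{t})$ by Lemma~\ref{lem:root}.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:un}}

\begin{proof}
If $\Dh(s,\pito) = \omega$, the upper bound is already an equality. Let $F$ be
the set of terms of finite derivation height. It is closed under $\pito$. It is
also closed under taking arguments, because clause~(b) lifts a derivation from an
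argument to an equally long one from the whole term. So the inductions for
Theorems~\ref{thm:step} and~\ref{thm:main} can be restricted to $F$.

Confluence itself was applied only once, to obtain $s_i' \pito^* v_i$ in the
proof of \eqref{eq:weight}. For $s \in F$ we have $s_i' \in F$, so $s_i'$ reaches
some normal form. This normal form is reachable from $s_i$ as well, and by
uniqueness it is $v_i$.
\qed
\end{proof}

\subsection{Theorem~\ref{thm:main} with Idle Steps}
\label{app:idle}

In place of a reducible argument, the version of clause~(b) in \cite{BFG22}
requires that the source of the step reach its target by $\ito^+$. Read
literally, this defines a relation $\Rightarrow$ generated by our clauses~(a)
and~(b) and one more: $s \Rightarrow s$ if $s$ is argument normal and
$s \ito^+ s$. The example with the rules $\sym{b} \to \sym{c}$ and
$\sym{c} \to \sym{b}$ in \cite[Section~4]{BFG22} shows that such steps are not
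intended. Still, Theorem~\ref{thm:main} holds with $\Rightarrow$ in place of
$\pito$. Note that ${\pito} \subseteq {\Rightarrow} \subseteq {\ito^+}$.

By induction on terms, an $\ito$-step never increases $\Phi$: at the root this
follows from Lemma~\ref{lem:root}, and a step below the root cannot increase the
weight. For an idle step we have $s \ito u \ito^* s$ with the first step at the
root, so $\Phi(s) \ge 1 + \Phi(u) \ge 1 + \Phi(s)$. Thus the inequality of
Theorem~\ref{thm:step} holds for $\Rightarrow$ at argument normal terms, and the
rest of the proof of $\Dh(s,\Rightarrow) \le \Phi(s)$ is unchanged. If
$\Rightarrow$ is confluent, then $\pito$ has unique normal forms, and
Theorem~\ref{thm:un} gives $\Phi(s) = \Dh(s,\pito) \le \Dh(s,\Rightarrow)$.

\end{document}
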